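\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\Cp}{\mathit{Cap}}
\newcommand{\slack}{\mathit{slack}}

\title{A short proof of the $O(n^3)$ bound for the maximum-weight
limited-capacity many-to-many matching with non-positive weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given a bipartite graph $G=(A\cup B,E)$ with $n$ vertices and positive integer
capacities $\Cp(v)$, a \emph{limited-capacity many-to-many matching} (LCMM) is
a set of edges that meets every vertex $v$ at least once and at most $\Cp(v)$
times. We give a short proof of the known theorem that, for non-positive real
edge weights, $O(n^3)$ time suffices to find a maximum weight LCMM or to report
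that there is no LCMM. The proof uses one label per vertex of $G$, and it needs
neither copies of vertices nor a flow network. A single inequality establishes
both optimality and infeasibility. The only result it assumes is Dijkstra's
shortest path algorithm.
\end{abstract}

\section{Introduction}

Given two finite sets $A$ and $B$, a \emph{many-to-many matching} (MM) pairs
elements of $A$ with elements of $B$ so that nothing is left without a partner.
Such matchings serve, for example, to measure the distance between two point
sets \cite{Eiter}. The allowed pairs are the edges of a simple bipartite graph
$G=(A\cup B,E)$ with $n$ vertices and $m$ edges. Each edge $e$ has a weight
$W(e)\le 0$, the negative of its cost, and $W(L)$ is the total weight of a
collection $L$ of edges. Eiter and Mannila \cite{Eiter} found an optimal MM in
$O(n^3)$ time by a reduction to weighted perfect matching, the problem solved
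by the Hungarian algorithm \cite{Kuhn,Munkres}.

Now suppose that each vertex $v$ accepts at most $\Cp(v)$ partners, where
$\Cp(v)$ is a positive integer. A \emph{limited-capacity MM} (LCMM) is a set
$L\subseteq E$ with $1\le\deg_L(v)\le\Cp(v)$ for every vertex $v$. The main
theorem of Rajabi-Alni and Minaei-Bidgoli \cite{RM} states that a maximum weight
LCMM can be found in $O(n^3)$ time. They make $\Cp(v)$ copies of each vertex,
run a modified Hungarian algorithm twice while grouping the free copies, and
translate the result back to $G$. The bound also follows from Gabow's work on
degree constrained subgraphs of general graphs
\cite[Corollary~5.10 of the arXiv version]{Gabow}, which rests on a weighted
$f$-factor algorithm.

The shortest earlier proof that we know is the textbook route through minimum
cost flows (see \cite[Chapters 2 and 9]{AMO}). One encodes an LCMM as a
circulation through an extra vertex, converts the lower bounds into at most $n$
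units of supply, and runs the successive shortest path algorithm. Written in
full, this takes the two transformations, residual networks, an optimality
criterion, an analysis of the shortest path step, and a separate argument for
infeasible inputs.

In this paper, we reduce the proof to the shortest path step, carried out in
$G$ itself, and one inequality. There are three simplifications. First, the
degree bounds are expressed by the signs of the vertex labels. No
transformation is then needed, and one step serves both $A$ and $B$. Second,
an edge may be chosen repeatedly, so edge capacities play no role; the
repetitions are discarded at the end. Third, the inequality that proves
optimality also proves that the algorithm gets stuck only when there is no
LCMM.

The tools are classical. Vertex labels come from the Hungarian algorithm, and
updating them by shortest path distances is due to Tomizawa \cite{Tomizawa} and
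to Edmonds and Karp \cite{EK}. The sign rules are complementary slackness
conditions. Repairing one violated lower bound at a time under such conditions
is the idea of Fulkerson's out-of-kilter method \cite{Fulkerson}, and our
algorithm can be read as a specialization of that method. For unweighted graphs
with equal capacities, a direct covering argument by alternating paths appears
in \cite{AKSS}. Our contribution is the short direct proof; the time bound is
not new. We begin with two lemmas on labels, and then give the algorithm.

\section{Preliminaries}

As usual for real weights, an addition, subtraction or comparison takes unit
time. Let $V=A\cup B$. A \emph{partial LCMM} is a multiset $M$ of edges of $G$
with $\deg_M(v)\le\Cp(v)$ for all $v\in V$, where degrees and weights are
counted with multiplicity. A vertex $v$ is \emph{free} if $\deg_M(v)=0$.

For a \emph{labeling} $l:V\to\mathbb{R}$, the \emph{slack} of an edge $(a,b)$ is
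\[
\slack(a,b)=l(a)+l(b)-W(a,b).
\]
We say that $l$ \emph{certifies} the partial LCMM $M$ if
\begin{enumerate}
\item[(C1)] every edge of $G$ has non-negative slack, and every edge of $M$ has
slack $0$;
\item[(C2)] $l(v)\le 0$ whenever $\deg_M(v)<\Cp(v)$;
\item[(C3)] $l(v)\ge 0$ whenever $\deg_M(v)>1$.
\end{enumerate}

Suppose that $l$ certifies $M$ and that $r$ is a free vertex. The definitions so
far are symmetric in $A$ and $B$, so we name the sides such that $r\in A$. An
\emph{alternating path} is a simple path from $r$ that goes from $A$ to $B$
along arbitrary edges of $G$, and from $B$ to $A$ along edges of $M$. Its
\emph{length} is the sum of the slacks of its edges. Let $d(v)$ be the least
length of an alternating path to $v$, or $\infty$ if there is none. These are
distances in a directed graph on $V$ with non-negative arc lengths, so
Dijkstra's algorithm \cite{Dijkstra} computes them, together with shortest
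paths, in $O(n^2)$ time.

A \emph{terminal} is a vertex $b\in B$ with $\deg_M(b)<\Cp(b)$, which can gain
an edge, or a vertex $a\in A$ with $\deg_M(a)>1$, which can lose one. Note that
$r$ is not a terminal. Let
\begin{equation}\label{eq:alpha}
\alpha^*=\min\{\,d(u)+|l(u)| : u\text{ is a terminal}\,\},
\end{equation}
where the minimum of the empty set is $\infty$.

\begin{lemma}\label{lem:update}
Let $\alpha$ be a real number with $0\le\alpha\le\alpha^*$, and let
$h(v)=\max(0,\alpha-d(v))$. Then the labeling
\[
l_\alpha(v)=
\begin{cases}
l(v)-h(v) & \text{if } v\in A,\\
l(v)+h(v) & \text{if } v\in B
\end{cases}
\]
also certifies $M$.
\end{lemma}

\begin{proof}
The new slack of an edge $(a,b)$ is
\begin{equation}\label{eq:slack}
\slack(a,b)-h(a)+h(b).
\end{equation}
This is non-negative, since $d(b)\le d(a)+\slack(a,b)$ and $\slack(a,b)\ge0$
give $h(a)\le h(b)+\slack(a,b)$. An edge of $M$ can be traversed in both
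directions at length $0$, so its ends have $d(a)=d(b)$ and its slack stays $0$.
Thus (C1) holds.

Labels in $A$ do not increase and labels in $B$ do not decrease. Hence (C2) and
(C3) could fail only at a terminal $u$. There the label moves toward $0$ by
$h(u)$, and $h(u)\le|l(u)|$ by \eqref{eq:alpha}, so it does not cross $0$.
\end{proof}

\begin{lemma}\label{lem:bound}
If $l$ certifies $M$ and $L$ is any LCMM, then $W(M)\ge W(L)$. Moreover,
$W(M)-W(L)\ge|l(r)|$ for every vertex $r$ that is free in $M$.
\end{lemma}

\begin{proof}
Summing (C1) over the edges of $M$ and over the edges of $L$ gives
\[
W(M)-W(L)\ \ge\ \sum_{v\in V}l(v)\bigl(\deg_M(v)-\deg_L(v)\bigr).
\]
If $\deg_M(v)<\deg_L(v)$, then $l(v)\le0$ by (C2). If $\deg_M(v)>\deg_L(v)$,
then $l(v)\ge0$ by (C3). So every term is non-negative, and the term of a free
vertex $r$ equals $|l(r)|\deg_L(r)\ge|l(r)|$.
\end{proof}

\section{The maximum weight LCMM algorithm}

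Algorithm~\ref{alg} repeatedly picks a free vertex $r$, on either side, and
covers it by the following step.

\begin{lemma}\label{lem:step}
Suppose that $l$ certifies $M$ and that $r$ is free. In $O(n^2)$ time we can
either conclude that $G$ has no LCMM, or find a partial LCMM $M'$ with fewer
free vertices and a labeling $l'$ that certifies it.
\end{lemma}

\begin{proof}
Name the sides such that $r\in A$, and compute $d$ and $\alpha^*$. If
$\alpha^*=\infty$, then $l_\alpha$ certifies $M$ for every $\alpha\ge0$ by
Lemma~\ref{lem:update}. Since $l_\alpha(r)=l(r)-\alpha$ is unbounded,
Lemma~\ref{lem:bound} shows that $G$ has no LCMM.

Otherwise, let $u$ be a terminal attaining \eqref{eq:alpha}, and let $P$ be a
shortest alternating path to $u$. Obtain $M'$ from $M$ by adding one copy of
each edge that $P$ traverses from $A$ to $B$, and removing one copy of each edge
that it traverses from $B$ to $A$. Only the degrees of $r$ and $u$ change. The
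degree of $r$ becomes $1$. The degree of $u$ rises by one if $u\in B$ and falls
by one if $u\in A$; as $u$ is a terminal, it ends between $1$ and $\Cp(u)$. So
$M'$ is a partial LCMM with fewer free vertices.

Take $\alpha=\alpha^*$ and $l'=l_\alpha$. By Lemma~\ref{lem:update}, $l'$
certifies $M$. To see that it certifies $M'$, we need only check the added
edges and the two ends of $P$.
\begin{itemize}
\item Every vertex $v$ of $P$ has $d(v)\le d(u)\le\alpha$, so
$h(v)=\alpha-d(v)$. An added edge $(a,b)$ therefore has
$h(a)-h(b)=d(b)-d(a)=\slack(a,b)$, and its new slack \eqref{eq:slack} is $0$.
\item At $u$ we have $h(u)=|l(u)|$, so $l'(u)=0$ and (C2) and (C3) hold.
\item At $r$ we have $l'(r)\le l(r)\le0$ and $\deg_{M'}(r)=1$, so (C2) and (C3)
hold.
\end{itemize}
Listing the arcs with their lengths and running Dijkstra's algorithm take
$O(n^2)$ time, and the rest takes $O(n)$ time.
\end{proof}

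\begin{theorem}
Let $G=(A\cup B,E)$ be a bipartite graph on $n$ vertices with non-positive real
edge weights and positive integer capacities. In $O(n^3)$ time,
Algorithm~\ref{alg} returns a maximum weight LCMM or correctly reports that $G$
has no LCMM.
\end{theorem}

\begin{proof}
Since $W\le0$, the zero labeling certifies $M=\emptyset$. After at most $n$
applications of Lemma~\ref{lem:step}, we either know that there is no LCMM, or
have a certified partial LCMM $M$ with no free vertex. In the second case, keep
one copy of each edge of $M$. The resulting set $L^*$ is an LCMM, and
$W(L^*)\ge W(M)$ because $W\le0$. By Lemma~\ref{lem:bound}, $W(M)\ge W(L)$ for
every LCMM $L$. Hence $L^*$ has maximum weight.
\end{proof}

\begin{algorithm}[ht]
\caption{Maximum weight LCMM($G=(A\cup B,E)$, $W$, $\Cp$)}
\label{alg}
\begin{algorithmic}[1]
\State $M\gets\emptyset$, and $l(v)\gets0$ for all $v\in V$
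\While{there is a free vertex $r$}
  \State Name the sides such that $r\in A$
  \State Compute $d$ by Dijkstra's algorithm, and $\alpha^*$ by \eqref{eq:alpha}
  \If{$\alpha^*=\infty$}
    \State \Return ``no LCMM''
  \EndIf
  \State Let $P$ be a shortest alternating path to a terminal attaining
  \eqref{eq:alpha}
  \State Along $P$, alternately add an edge to $M$ and remove one from $M$
  \State $l\gets l_{\alpha^*}$ \Comment{Lemma~\ref{lem:update}}
\EndWhile
\State \Return the set of distinct edges of $M$
\end{algorithmic}
\end{algorithm}

A small example shows why terminals are needed on the side of $r$. Let
$A=\{a_1,a_2\}$ and $B=\{b_1,b_2\}$, with $\Cp(b_1)=2$ and all other capacities
$1$. Let $W(a_i,b_1)=-1$ and $W(a_i,b_2)=-2$ for $i=1,2$. The steps for $r=a_1$
and $r=a_2$ match both vertices to $b_1$. When $r=b_2$, no vertex of the
opposite side can gain an edge, and the only terminal is $b_1$. The path
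$(b_2,a_1,b_1)$ then gives the optimal LCMM $\{(a_1,b_2),(a_2,b_1)\}$.

\begin{thebibliography}{99}

\bibitem{AMO}
R.~K. Ahuja, T.~L. Magnanti and J.~B. Orlin,
\emph{Network Flows: Theory, Algorithms, and Applications},
Prentice Hall, 1993.

\bibitem{AKSS}
D.~Ait Ferhat, Z.~Kir\'aly, A.~Seb\H{o} and G.~Stauffer,
How many matchings cover the nodes of a graph?,
arXiv:1811.07327, 2018.

\bibitem{Dijkstra}
E.~W. Dijkstra,
A note on two problems in connexion with graphs,
\emph{Numer. Math.} 1 (1959), 269--271.

\bibitem{EK}
J.~Edmonds and R.~M. Karp,
Theoretical improvements in algorithmic efficiency for network flow problems,
\emph{J. ACM} 19 (1972), 248--264.

\bibitem{Eiter}
T.~Eiter and H.~Mannila,
Distance measures for point sets and their computation,
\emph{Acta Inform.} 34 (1997), 109--133.

\bibitem{Fulkerson}
D.~R. Fulkerson,
An out-of-kilter method for minimal-cost flow problems,
\emph{J. Soc. Indust. Appl. Math.} 9 (1961), 18--27.

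\bibitem{Gabow}
H.~N. Gabow,
Data structures for weighted matching and extensions to $b$-matching and
$f$-factors,
\emph{ACM Trans. Algorithms} 14 (2018); arXiv:1611.07541.

\bibitem{Kuhn}
H.~W. Kuhn,
The Hungarian method for the assignment problem,
\emph{Naval Res. Logist. Quart.} 2 (1955), 83--97.

\bibitem{Munkres}
J.~Munkres,
Algorithms for the assignment and transportation problems,
\emph{J. Soc. Indust. Appl. Math.} 5 (1957), 32--38.

\bibitem{RM}
F.~Rajabi-Alni and B.~Minaei-Bidgoli,
An $O(n^3)$ time algorithm for the maximum-weight limited-capacity many-to-many
matching,
arXiv:1410.3408 (revised version; first posted 2014).

\bibitem{Tomizawa}
N.~Tomizawa,
On some techniques useful for solution of transportation network problems,
\emph{Networks} 1 (1971), 173--194.

\end{thebibliography}

\end{document}
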